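# Unanchored Approximations for Equilibrium Problems and Nonexpansive Semigroups with Random or Substitutive Averaging Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mann-type iteration for an equilibrium problem and a nonexpansive semigroup in a Hilbert space, with constant relaxation and resolvent parameters, variable averaging times, and no anchor. Let the times be independent, identically distributed, nonconstant, and bounded away from zero and infinity. For each fixed problem that is symmetric about the origin, the iteration converges strongly almost surely. Nevertheless, almost every realization of the times admits a linear problem on which it does not. If the random part of the $n$th time is damped by $n^{-\theta}$, this failure persists for $\theta<1/4$ and disappears for $\theta>1/4$. The failure follows from a deterministic criterion that needs no monotonicity of the times. We also classify all times generated by finite irreducible Markov chains, and those generated by primitive two-letter substitutions whose second eigenvalue does not have modulus one.

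## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A nonexpansive semigroup on $C$ is a family $\mathcal S=\{T(s):s\ge0\}$ of nonexpansive self-mappings of $C$ with continuous orbits, $T(0)=I$, and $T(s+s')=T(s)T(s')$. Its common fixed point set is $F(\mathcal S)$.

For $f:C\times C\to\mathbb R$, let $\mathrm{EP}(f)$ consist of the points $x\in C$ with $f(x,\cdot)\ge0$ on $C$. We impose the usual conditions, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{s\downarrow0}f(sz+(1-s)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Write $\Omega=F(\mathcal S)\cap\mathrm{EP}(f)$, and let $T_r$ be the resolvent of $f$ (Lemma 1). Buong and Duong [3] proved a weak convergence theorem for an iteration which, with constants $\beta\in(0,1)$ and $r>0$, reads

$$
x_1\in C,\qquad z_n=T_rx_n,\qquad x_{n+1}=(1-\beta)x_n+\frac{\beta}{t_n}\int_0^{t_n}T(s)z_n\,ds. \tag{1}
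$$

Wu and Cheng [4] obtained strong convergence, for slowly varying $t_n\to\infty$, by applying the resolvent to $\alpha_nu+(1-\alpha_n)x_n$, where $u$ is an anchor. We ask when the anchor can be omitted.

For general nonlinear mappings, Mann's iteration need not converge strongly [5]. The classical remedy is symmetry. We call the problem *symmetric* if $C=-C$, every $T(s)$ is odd, and $f(-x,-y)=f(x,y)$. For such problems and constant $t_n$, the theorem of Baillon, Bruck, and Reich [6] gives strong convergence of (1).

Several results suggest that variable parameters should be harmless, at least for linear problems. Bartz, Bauschke, and Gao [7] proved strong convergence of Mann's iteration for one linear operator whenever the relaxations satisfy $\sum\lambda_n(1-\lambda_n)=\infty$. Ando, Miyamoto, and Ozawa [8] proved it for products of decreasing positive contractions. Products of finitely many orthogonal projections converge strongly in every order with bounded gaps, by Sakai [9]. They do so in a full-measure set of orders that does not depend on the subspaces, by Melo, da Cruz Neto, and de Brito [10]. The divergent products of three projections in [11, 12] use specially constructed orders.

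We show that, for (1), divergence is typical. Fix $\beta$ and $r$. A *schedule* is a real sequence $\{t_n\}$ with $\inf t_n>0$.

- A schedule is *good* if (1) converges strongly to a point of $\Omega$ for every symmetric problem and every $x_1$.
- A schedule is *bad* if there are bounded skew-adjoint operators $A,B$ on $C=H=L^2(\mathbb R)$ and a unit vector $x_1$ such that, for
$$T(s)=e^{-sA},\qquad f(x,y)=\langle Bx,y-x\rangle, \tag{2}$$
we have $\Omega=\{0\}$, $x_n\rightharpoonup0$, and $\|x_n\|\ge1/2$ for all $n$.

Problem (2) is symmetric, so a bad schedule is not good. Our results are as follows.

(a) Let $t_n=\bar t+n^{-\theta}\xi_n$, where the $\xi_n$ are independent, identically distributed, bounded, centered, and nonconstant, and $\bar t+\xi_1$ is bounded below by a positive constant. The schedule is almost surely bad if $0\le\theta<1/4$ and almost surely good if $\theta>1/4$. For each fixed symmetric problem and starting point, (1) converges strongly almost surely for every $\theta\ge0$.

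(b) A schedule generated by a finite irreducible Markov chain is good if all cycles of the transition graph have the same mean time. Otherwise it is almost surely bad.

(c) A two-valued schedule generated by a primitive two-letter substitution with second eigenvalue $\lambda_2$ is good if $|\lambda_2|<1$ and bad if $|\lambda_2|>1$.

(d) The theorems of [9, 10] fail for two linear firmly nonexpansive operators in place of projections.

The negative statements come from one criterion, Theorem 9. Its proof uses a wave packet moving along the real line. The position of the packet serves as a clock, so operators that do not depend on time can resonate with a prescribed irregular schedule. The resonance widens the packet quickly enough for it to escape the damping of the iteration. We do not characterize all good schedules, and the cases $\theta=1/4$ and $|\lambda_2|=1$ are left open.

## 2. Preliminaries

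The symbol $\rightharpoonup$ denotes weak convergence, and $K$ denotes a constant that may change from line to line.

**Lemma 1** (see [1, 2]). *For each $x\in H$ there is a unique $z=T_rx\in C$ such that $f(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and its fixed point set is $\mathrm{EP}(f)$.*

Let the problem be symmetric. Then $T_r$ is odd by uniqueness, and so $0\in\Omega$. To describe one step of (1), from $x\in C$ with time $t>0$, put

$$
\begin{gathered}
z=T_rx,\qquad \sigma=\frac1t\int_0^tT(s)z\,ds,\qquad w=\frac2t\int_0^t\Big(1-\frac st\Big)T(s)z\,ds,\\
a=\frac2t(z-\sigma),\qquad b=\frac1r(x-z),\qquad e=\|z\|^2-\frac1t\int_0^t\|T(s)z\|^2ds .
\end{gathered}
$$

The next iterate $x^+=(1-\beta)x+\beta\sigma$ satisfies

$$x-x^+=\beta r\,b+\tfrac12\beta t\,a. \tag{3}$$

Let $c=(\|x\|^2-\|x^+\|^2)^{1/2}$. Along (1) these quantities carry the index $n$, and $\sum c_n^2\le\|x_1\|^2$.

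**Lemma 2.** *For a symmetric problem, $\langle b,z\rangle\ge0$, $e\ge0$, and*

$$\beta\,(2r\langle b,z\rangle+e)\le c^2. \tag{4}$$

*Moreover, with $K$ depending only on $\beta$ and $r$,*

$$\|b\|+t\|a\|+\|x-z\|+\|x-w\|+\|x-x^+\|+\frac1t\int_0^t\|T(s)z-z\|\,ds\le Kc. \tag{5}$$

*Proof.* The first two inequalities follow from Lemma 1 and $0\in\Omega$. With $V=\frac1t\int_0^t\|T(s)z-\sigma\|^2ds$, expansion of the squares gives

$$c^2=\beta\big[r^2\|b\|^2+2r\langle b,z\rangle+e+V+(1-\beta)\|x-\sigma\|^2\big].$$

Since $\|w-\sigma\|\le2\sqrt V$, both assertions follow. □

The next proof doubles the time variable, as is customary for contraction semigroups; compare [13].

**Lemma 3.** *Consider two steps for the same symmetric problem, from $(x,t)$ and $(x',t')$, where $t,t'\ge t_->0$. With $K$ depending only on $\beta,r,t_-$,*

$$
\begin{aligned}
|\langle b,x'\rangle+\langle x,b'\rangle|&\le\langle b,z\rangle+\langle b',z'\rangle+Kcc',\\
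|\langle a,x'\rangle+\langle x,a'\rangle|&\le e/t+e'/t'+Kcc'.
\end{aligned}\tag{6}
$$

*In particular, both left-hand sides are at most $K(c^2+c'^2)$.*

*Proof.* Firm nonexpansiveness gives

$$\langle b,z'\rangle+\langle z,b'\rangle\le\langle b,z\rangle+\langle b',z'\rangle.$$

Let $p_t(s)=\frac2t(1-s/t)$ on $[0,t]$. For continuous $F$, the right derivative at $\varepsilon=0$ of $\int_0^tF(s+\varepsilon)p_t(s)\,ds$ equals $\frac2t\big(\frac1t\int_0^tF-F(0)\big)$. The function

$$\varepsilon\mapsto\iint\|T(s+\varepsilon)z-T(s'+\varepsilon)z'\|^2p_t(s)p_{t'}(s')\,ds\,ds'$$

is nonincreasing. Expanding the square and differentiating at $0$, we obtain

$$\langle a,w'\rangle+\langle w,a'\rangle\le e/t+e'/t'.$$

Replacing $x'$ by $-x'$ changes the signs of both left-hand sides and preserves the right-hand sides. Now use (5) to replace $z,w$ by $x$ and $z',w'$ by $x'$. The last assertion follows from (4). □

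For a possibly unbounded skew-adjoint operator $G$, put $|G|=(G^*G)^{1/2}$ and $\widehat G=G(I+|G|)^{-1}$. By the spectral theorem, $\widehat G$ is bounded and skew-adjoint, and $\ker\widehat G=\ker G$.

**Lemma 4.** *For $X\in\operatorname{dom}G$ and $x,w\in H$,*

$$|\langle\widehat Gw,X\rangle+\langle x,GX\rangle|\le\big(\|\widehat Gw\|+\|x-w\|\big)\|GX\|.$$

*Proof.* The vector $W=X+|G|X$ satisfies $\widehat GW=GX$ and $\|W-X\|=\|GX\|$. The expression to be estimated equals $\langle\widehat Gw,X-W\rangle+\langle x-w,GX\rangle$. □

The last lemma uses the change of variables of Doss and Sussmann; see [14]. Its constant does not depend on $q'$.

**Lemma 5.** *Let $\psi\in C_c^\infty(0,1)$ and $\Lambda>0$. Let $q:[0,1]\to[-\Lambda,\Lambda]$ be continuous and piecewise linear, with $q(0)=q(1)=0$. For $|\mu|\le1$, let $\Phi_u$, $0\le u\le1$, be the flow of*

$$\frac{dy}{du}=1+\mu q'(u)\psi(y).$$

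*Then, with $K$ depending only on $\psi$ and $\Lambda$,*

$$|\Phi_u(y)-y-u|+|\log\Phi_u'(y)|+|(\log\Phi_u')'(y)|\le K|\mu|, \tag{7}$$

$$\Big|\log\Phi_1'(0)+\mu\int_0^1q\psi''\,du\Big|\le K\mu^2. \tag{8}$$

*Proof.* Let $P_\tau$ be the flow of the vector field $\psi$, and write $\Phi_u=P_{\mu q(u)}\circ Z_u$. Then $Z_0=I$, $Z_1=\Phi_1$, and $\partial_uZ_u=V(\mu q(u),Z_u)$, where

$$V(\tau,y)=\frac1{P_\tau'(y)}=1-\tau\psi'(y)+\tau^2R(\tau,y).$$

Here $R$ is smooth and vanishes for $y\notin[0,1]$. Hence $Z_u(y)=y+u+O(\mu)$, and

$$\log Z_u'=\int_0^u\partial_yV\,du'=O(\mu),\qquad(\log Z_u')'=\int_0^u\partial_y^2V\cdot Z_{u'}'\,du'=O(\mu).$$

Since $P_{\mu q(u)}$ is $O(\mu)$-close to the identity in $C^2$, (7) follows. Finally,

$$\partial_yV(\mu q(u),Z_u(0))=-\mu q(u)\psi''(u)+O(\mu^2),$$

and integration gives (8). □

## 3. Strong Convergence Theorems

The first theorem extends the inner product argument of [6] to variable times.

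**Theorem 6.** *Suppose that a schedule has the form*

$$t_n=\bar t+g_{n+1}-g_n+\varepsilon_n,$$

*where $\{g_n\}$ is bounded and $\sum\varepsilon_n^2<\infty$. Then it is good.*

*Proof.* The schedule is bounded. Put $\gamma_N^2=\sum_{n\ge N}c_n^2$ and $\ell=\lim\|x_n\|$. All constants below are independent of $N$ and $h$.

Fix $h\ge1$, and write $m=n+h$ and $k_n=\langle x_n,a_m\rangle$. By (3), (5), and Lemma 3,

$$\langle x_{n+1},x_{m+1}\rangle-\langle x_n,x_m\rangle=-\tfrac12\beta(t_m-t_n)k_n+O(c_n^2+c_m^2). \tag{9}$$

Applying Lemma 3 to the pairs $(n,m)$ and $(n,m+1)$, we get

$$k_{n+1}-k_n=\langle x_{n+1}-x_n,a_{m+1}\rangle-\langle a_n,x_{m+1}-x_m\rangle+O(c_n^2+c_m^2+c_{m+1}^2).$$

Consequently,

$$\sum_{n\ge N}|k_{n+1}-k_n|\le K\gamma_N^2,\qquad\sum_{n\ge N}k_n^2\le K\gamma_N^2.$$

Use summation by parts for the terms containing $g$, and the Cauchy–Schwarz inequality for those containing $\varepsilon$. This bounds all partial sums of $\sum_{n\ge N}(t_{n+h}-t_n)k_n$ by $K\gamma_N$.

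Since $x_{n+h}-x_n\to0$, we have $\langle x_n,x_{n+h}\rangle\to\ell^2$. Summing (9) therefore gives

$$\sup_h|\langle x_N,x_{N+h}\rangle-\ell^2|\le K\gamma_N\to0.$$

Thus $\{x_n\}$ is a Cauchy sequence. Let $x^*$ be its limit. By (5), $T_rx^*=x^*$ and $\int_0^{t_-}\|T(s)x^*-x^*\|\,ds=0$, where $t_-=\inf t_n$. Hence $x^*\in\Omega$. □

For random times we compare (1) with the iteration for the mean time, as in stochastic approximation.

**Theorem 7.** *Let the $t_n$ be independent random variables with values in $[t_-,t_+]\subset(0,\infty)$ and common mean $\bar t$. For each symmetric problem and each $x_1\in C$, the sequence (1) converges strongly to a point of $\Omega$ almost surely.*

*Proof.* Fix $N$. Let $\{x_n'\}_{n\ge N}$ be generated by (1) with the constant time $\bar t$, starting from $x_N'=x_N$. By (3) and (5),

$$
\begin{aligned}
\|x_{n+1}-x_{n+1}'\|^2\le{}&\|x_n-x_n'\|^2-c_n^2-c_n'^2+2\beta r\big(\langle b_n,x_n'\rangle+\langle x_n,b_n'\rangle\big)\\
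&+\beta\big(t_n\langle a_n,x_n'\rangle+\bar t\langle x_n,a_n'\rangle\big)+Kc_nc_n'.
\end{aligned}
$$

By (6), the last parenthesis is at most

$$e_n+e_n'+(t_n-\bar t)Z_n+Kc_nc_n',\qquad Z_n=e_n'/\bar t-\langle x_n,a_n'\rangle.$$

Using the first inequality of (6) and then (4), we find

$$\|x_{n+1}-x_{n+1}'\|^2\le\|x_n-x_n'\|^2+\beta(t_n-\bar t)Z_n+Kc_nc_n'.$$

The variable $Z_n$ is a bounded continuous function of $t_1,\dots,t_{n-1}$. Hence, with $\gamma_N$ as above,

$$\sup_{n\ge N}\mathbb E\|x_n-x_n'\|^2\le K\|x_1\|\,\mathbb E\gamma_N=:\delta_N.$$

Dominated convergence gives $\delta_N\to0$.

By Theorem 6, $x_n'$ converges to some $p_N\in\Omega$. Each step of (1) is nonexpansive and fixes $\Omega$, so $\|x_n-p_N\|$ decreases to a limit $\ell_N$, and $\mathbb E\ell_N^2\le\delta_N$. Thus $\inf_N\ell_N=0$ almost surely. On this event $\{x_n\}$ is Cauchy, and its limit lies in the closed set $\Omega$. □

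## 4. A Divergence Theorem

Associate with a real sequence $\{t_n\}$ the function $\rho(s)=t_n$ for $n\le s<n+1$. For an interval $J=[p,p+L)$, let $\bar\rho_J$ be the mean of $\rho$ on $J$, and put

$$\kappa_J=1+\sup_J|\rho|,\qquad E_J(u)=\frac1{\kappa_J}\int_p^{p+uL}(\rho(s)-\bar\rho_J)\,ds\quad(0\le u\le1).$$

Given $\psi\in C_c^\infty(0,1)$ and $\Lambda,D>0$, we call $J$ *$D$-active* if

$$\sup|E_J|\le\Lambda D,\qquad\Big|\int_0^1E_J\psi''\,du\Big|\ge D.$$

Thus the partial sums deviate from a linear function by about $D$ on $J$, and a smooth test function detects the deviation. Our hypothesis is the following.

**(I)** There are $\psi$, $\Lambda$, positive numbers $L_k,D_k$, and integers $M_k\to\infty$ such that $\log(L_{k+1}/L_k)$ is bounded,

$$\sum_kk^4\Big(\frac{2^k}{L_k^2}+\frac{L_k}{M_kD_k^2}\Big)<\infty, \tag{10}$$

and, for all large $k$, the interval $[2^k,2^{k+1})$ contains $M_k$ disjoint $D_k$-active intervals of length $L_k$.

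A smooth vector field $v$ on $\mathbb R$ with complete flow $P_s$ defines an orthogonal group $X\mapsto(X\circ P_{-s})(P_{-s}')^{1/2}$ on $L^2(\mathbb R)$. Write its generator as $-G_v$. Then $G_v$ is skew-adjoint, and

$$G_vX=v\,\partial_yX+\tfrac12v'X\qquad(X\in C_c^\infty(\mathbb R)).$$

**Lemma 8.** *Assume (I), and let $\varepsilon>0$. There are smooth vector fields $v_0,v_1$ and a continuous, piecewise $C^1$ curve $X:[1,\infty)\to L^2(\mathbb R)$ of unit vectors belonging to $C_c^\infty(\mathbb R)$, with these properties:*

(i) *the fields $v_1$ and $v_0+\tau v_1$, $\tau\in\mathbb R$, are complete, and the distributional equations $G_{v_0}F=G_{v_1}F=0$ have no nonzero solution in $L^2(\mathbb R)$;*

(ii) *$\dot X=-(G_{v_0}+\rho(s)G_{v_1})X$ between consecutive integers, and $X(s)\rightharpoonup0$ as $s\to\infty$;*

(iii) *the function $g(s)=\|G_{v_0}X(s)\|+(1+|\rho(s)|)\|G_{v_1}X(s)\|$ satisfies $\int_1^\infty g^2\le\varepsilon^2$.*

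*Proof.* Put $\ell_k=L_k/k^2$ and $\nu=1+\sup_k|\log(\ell_{k+1}/\ell_k)|$. Choose $\eta>0$ with $\operatorname{supp}\psi\subset[\eta,1-\eta]$. We use the $M_k$ intervals in (I) only for $k\ge k_0$, and call them *windows*. The integer $k_0$ will be large, and no constant below depends on it.

*Step 1. Construction of a flow.* We construct positions $Y_s(\xi)$, for $|\xi|\le1$, starting from $Y_1(\xi)=\ell_{k_0}\xi$. Outside the windows, all points move to the right with unit speed. Put

$$W(s)=Y_s'(0),\qquad\delta(s)=\sup_{|\xi|\le1}|(\log Y_s')'(\xi)|.$$

Suppose that the flow has been constructed up to time $2^k$ and that

$$|\log(W(2^k)/\ell_k)|\le1. \tag{11}$$

This holds for $k=k_0$. Let $\nu_k=\log(\ell_{k+1}/W(2^k))$, so that $|\nu_k|\le\nu$. Treat the windows $J=[p,p+L_k)$ in $[2^k,2^{k+1})$ in order, and define

$$q_J=\frac{E_J}{D_k},\qquad\mu_J=-\frac{\nu_k}{M_k\int_0^1q_J\psi''},\qquad m_J(y)=\frac{\mu_JL_k}{\kappa_JD_k}\,\psi\Big(\frac{y-Y_p(0)}{L_k}\Big).$$

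During $J$, let the points obey

$$\dot y=1+(\rho(s)-\bar\rho_J)m_J(y). \tag{12}$$

After the substitutions $u=(s-p)/L_k$ and $y\mapsto(y-Y_p(0))/L_k$, this is the equation of Lemma 5 with $q=q_J$ and $\mu=\mu_J$. Also $|\mu_J|\le\nu/M_k\le1$.

By (8), each window increases $\log W$ by $\nu_k/M_k+O(M_k^{-2})$. Therefore (11) holds for $k+1$, provided $k_0$ is large. Together with (7), this also shows that $W(s)$ is comparable to $\ell_k$ throughout $[2^k,2^{k+1}]$.

As long as $\delta\le1$, we consequently have

$$K^{-1}\ell_k\le Y_s'(\xi)\le K\ell_k\qquad(2^k\le s\le2^{k+1},\ |\xi|\le1). \tag{13}$$

By the chain rule and (7), at every time of a window $J$ the quantity $\delta$ exceeds its value at the start of $J$ by at most

$$K|\mu_J|\ell_k/L_k\le K/(M_kk^2).$$

The total increase is at most $K\sum_{k\ge k_0}k^{-2}$, which is less than $1$ for large $k_0$. Since $\delta(1)=0$, induction gives $\delta\le1$ and (13) at all times.

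*Step 2. The vector fields do not depend on time.* Let

$$S_J=Y_p(0)+L_k[\eta,1-\eta],$$

which contains the support of $m_J$. For large $k_0$, (13) shows that at time $p$ the interval $Y_p([-1,1])$ lies within $\eta L_k/4$ of $Y_p(0)$. In particular, it lies to the left of $S_J$. By (7), at time $p+L_k$ the moving interval lies to the right of $S_J$, at distance at least $\eta L_k/2$.

Outside the sets $S_J$ the velocity is always $1$, so no trajectory can cross a point outside these sets from right to left. It follows inductively that the moving interval meets $S_J$ only during $J$. Moreover, the sets $S_J$ occur from left to right and are separated by gaps of length at least $\eta L_k/2$. These lengths tend to infinity by (10).

We may therefore define smooth fields

$$v_1=\sum_Jm_J,\qquad v_0=1-\sum_J\bar\rho_Jm_J,$$

and all the trajectories satisfy $\dot y=v_0(y)+\rho(s)v_1(y)$.

In the gaps and to the left of all the $S_J$, we have $v_1=0$ and $v_0=1$. This proves completeness in (i). Near each point, $v_0=1-\tau v_1$ for a constant $\tau$. Thus $G_{v_0}F=G_{v_1}F=0$ implies $\partial_yF=0$, and then $F=0$.

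*Step 3. The wave packet.* Choose $\phi\in C_c^\infty(-1,1)$ with $L^2$ norm one. Define

$$X(s)(Y_s(\xi))=\phi(\xi)\,Y_s'(\xi)^{-1/2},$$

and let $X(s)$ vanish elsewhere. This is the norm-preserving transport of $X(1)$ by the flow, so it satisfies the equation in (ii). Its support tends to $+\infty$, whence $X(s)\rightharpoonup0$.

We have

$$(\partial_yX)(Y_s(\xi))=\big(\phi'-\tfrac12\phi\,(\log Y_s')'\big)(Y_s')^{-3/2}.$$

By Step 1, $\|\partial_yX(s)\|\le K/\ell_k$ on $[2^k,2^{k+1}]$. On $[1,2^{k_0}]$ the same estimate holds with $k=k_0$.

Outside the windows, $G_{v_1}X=0$ and $G_{v_0}X=\partial_yX$. During a window $J$, we have $G_{v_0}X=\partial_yX-\bar\rho_JG_{v_1}X$ and

$$\|G_{v_1}X\|\le\|m_J\|_\infty\|\partial_yX\|+\tfrac12\|m_J'\|_\infty\le\frac{Kk^2}{\kappa_JM_kD_k}.$$

The windows of index $k$ have total length $M_kL_k$. Hence

$$\int_1^\infty g^2\le K\sum_{k\ge k_0}k^4\Big(\frac{2^k}{L_k^2}+\frac{L_k}{M_kD_k^2}\Big),$$

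which is at most $\varepsilon^2$ for large $k_0$. □

**Theorem 9.** *Every schedule satisfying (I) is bad.*

*Proof.* Apply Lemma 8, with $\varepsilon$ to be chosen, and put

$$A_0=\frac2\beta G_{v_1},\qquad B_0=\frac1{\beta r}G_{v_0},\qquad A=\widehat{A_0},\qquad B=\widehat{B_0}.$$

Consider problem (2) with $x_1=X(1)$. By Lemma 8(i), $\Omega=\ker A\cap\ker B=\{0\}$. For this problem $b_n=Bz_n$, and integration by parts gives $a_n=Aw_n$.

Let $x(s)$ be the piecewise linear curve with $x(n)=x_n$. For $n<s<n+1$, (3) and Lemma 8(ii) give

$$
\begin{aligned}
-\frac d{ds}\langle x(s),X(s)\rangle={}&\beta r\big[\langle Bz_n,X\rangle+\langle x(s),B_0X\rangle\big]\\
&+\tfrac12\beta t_n\big[\langle Aw_n,X\rangle+\langle x(s),A_0X\rangle\big].
\end{aligned}
$$

By Lemma 4 and (5), the absolute value of this expression is at most $Kc_ng(s)$. Here $K$ depends only on $\beta$, $r$, and $\inf t_n$. Since $\sum c_n^2\le1$, the Cauchy–Schwarz inequality yields

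$$\langle x_n,X(n)\rangle\ge1-K\varepsilon\qquad(n\ge1).$$

Choosing $\varepsilon=1/(2K)$, we get $\|x_n\|\ge1/2$.

On the other hand, (5) implies $Ax_n\to0$ and $Bx_n\to0$. Every weak cluster point of $\{x_n\}$ therefore belongs to $\Omega$, and so $x_n\rightharpoonup0$. □

## 5. Random and Substitutive Schedules

For a bounded sequence, the factors $\kappa_J$ affect only the constants in (I). We omit them in the proofs of Theorems 10–12.

**Theorem 10.** *Let $\{\xi_n\}$ be independent, identically distributed, bounded, centered, and nonconstant. Suppose that $\bar t+\xi_1\ge t_->0$ almost surely, and put $t_n=\bar t+n^{-\theta}\xi_n$.*

(i) *If $0\le\theta<1/4$, the schedule is almost surely bad.*

(ii) *If $\theta>1/4$, the schedule is almost surely good.*

*Proof.* (i) Choose $\gamma$ with $1/2<\gamma<1-2\theta$, and fix $\psi\not\equiv0$. Put $L_k=\lfloor2^{\gamma k}\rfloor$ and $d_k=2^{-\theta k}\sqrt{L_k}$. In $[2^k,2^{k+1})$ take $\lfloor2^k/L_k\rfloor$ disjoint intervals $J=[p,p+L_k)$ with integer endpoints. Integration by parts gives

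$$\int_0^1E_J\psi''\,du=-\sum_{n=p}^{p+L_k-1}n^{-\theta}\xi_n\int_n^{n+1}\psi'\Big(\frac{s-p}{L_k}\Big)ds.$$

For large $k$, this variable has variance comparable to $d_k^2$ and fourth moment $O(d_k^4)$. By the Paley–Zygmund inequality, there are $\delta,p_0>0$ such that its modulus exceeds $\delta d_k$ with probability at least $2p_0$. By Kolmogorov's maximal inequality, $\sup|E_J|\le\Lambda\delta d_k$ with probability at least $1-p_0$, if $\Lambda$ is large.

Thus each $J$ is $\delta d_k$-active with probability at least $p_0$, independently of the others. By Chernoff's bound and the Borel–Cantelli lemma, almost surely there are at least $M_k=\lfloor p_02^k/(4L_k)\rfloor$ active intervals for all large $k$. With $D_k=\delta d_k$,

$$\frac{2^k}{L_k^2}=O(2^{(1-2\gamma)k}),\qquad\frac{L_k}{M_kD_k^2}=O(2^{(\gamma+2\theta-1)k}).$$

Hence (I) holds, and Theorem 9 applies.

(ii) Divide the positive integers into blocks $I_j=[j^2,(j+1)^2)$. For $n\in I_j$, let $\varepsilon_n$ be the mean of $t_i-\bar t$ over $I_j$. Then

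$$\mathbb E\sum_n\varepsilon_n^2\le K\sum_jj^{-4\theta}<\infty.$$

The sequence $g_n=\sum_{i<n}(t_i-\bar t-\varepsilon_i)$ vanishes at every square. On $I_j$, its modulus is at most twice the largest modulus of a partial sum of $t_i-\bar t$ within that block. Hoeffding's maximal inequality gives

$$\mathbb P\Big(\max_{n\in I_j}|g_n|>1\Big)\le2\exp(-j^{4\theta-1}/K).$$

These probabilities are summable, so $\{g_n\}$ is almost surely bounded. Apply Theorem 6. □

Theorem 7 applies to the same schedules for every $\theta\ge0$. For $\theta<1/4$, therefore, the order of the quantifiers "for every symmetric problem" and "almost surely" cannot be exchanged.

**Theorem 11.** *Let $\{\omega_n\}$ be an irreducible Markov chain on a finite set, let $t$ be a positive function on that set, and put $t_n=t(\omega_n)$. If $t$ has the same mean on every cycle of the transition graph, then every admissible path gives a good schedule. Otherwise the schedule is almost surely bad.*

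*Proof.* Every finite path decomposes into cycles and a path of bounded length. If all cycles have mean $\bar t$, the partial sums of $t_n-\bar t$ are therefore bounded, and Theorem 6 applies.

In the other case, let $P$ be the transition matrix and $\bar t$ the stationary mean. Solve $h-Ph=t-\bar t$. Then

$$t_n-\bar t=\big[h(\omega_{n+1})-Ph(\omega_n)\big]+h(\omega_n)-h(\omega_{n+1}).$$

The bracket is a martingale difference. Its stationary variance is positive, since otherwise every cycle would have mean $\bar t$.

Let $J$ have integer endpoints and length $L\to\infty$. By the martingale invariance principle [15], $E_J/\sqrt L$ converges in distribution to a nonzero multiple of a Brownian bridge, for each of the finitely many states at the start of $J$. Fix $\psi\not\equiv0$ and a large $\Lambda$. Conditionally on the past, $J$ is then $\sqrt L$-active with probability at least some $p_0>0$. The number of active intervals stochastically dominates a binomial variable, and the proof of Theorem 10(i) applies with $\theta=0$. □

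A sequence with finitely many values is *linearly recurrent* if, for some integer $R$, each of its blocks of length $l$ occurs in each of its blocks of length $Rl$. Given $\bar t$, define

$$\Delta(L)=\sup_{p\ge1,\ l\le L}\Big|\sum_{n=p}^{p+l-1}(t_n-\bar t)\Big|.$$

**Theorem 12.** *Let a schedule be linearly recurrent. Suppose that, for some $\bar t$ and $0<\alpha<1$, the quantity $\Delta(L)$ is comparable to $L^\alpha$ for $L\ge1$. Then the schedule is bad.*

*Proof.* The function $F(s)=\int_1^s(\rho-\bar t)$ is Hölder continuous with exponent $\alpha$. Choose $\gamma\in(1/2,1)$ with $2\gamma(1-\alpha)<1$.

For each $k$, choose integers $p$ and $l\le2^{\gamma k}$ such that $|F(p+l)-F(p)|\ge\delta2^{\alpha\gamma k}$, where $\delta>0$ is independent of $k$. The Hölder bound makes $l$ comparable to $2^{\gamma k}$. By recurrence we may assume that $p>l$.

Fix an integer $Q\ge2$ so large that $|F(p+Ql)-F(p)|/Q\le\frac14\delta l^\alpha$ for all $p,l$. This is possible because $\alpha<1$. Let $J=[p-l,p+(Q+1)l)$ and $L_k=(Q+2)l$. The functional

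$$\pi(E)=E\Big(\frac2{Q+2}\Big)-E\Big(\frac1{Q+2}\Big)-\frac1Q\Big[E\Big(\frac{Q+1}{Q+2}\Big)-E\Big(\frac1{Q+2}\Big)\Big]$$

annihilates affine functions, and $|\pi(E_J)|\ge\frac34\delta l^\alpha$.

Convolve the measure $\pi$ with a smooth probability density of small fixed width. The result still annihilates affine functions, so it equals $\psi''$ for some $\psi\in C_c^\infty(0,1)$. By the Hölder bound, the width can be chosen independently of $k$ so that

$$\Big|\int_0^1E_J\psi''\,du\Big|\ge\tfrac12\delta l^\alpha=:D_k.$$

The same bound gives $\sup|E_J|\le\Lambda D_k$ for a fixed $\Lambda$.

By linear recurrence, $[2^k,2^{k+1})$ contains $M_k=\lfloor2^k/(RL_k)\rfloor$ disjoint copies of this block. Moreover,

$$\frac{L_k}{M_kD_k^2}=O(2^{(2\gamma(1-\alpha)-1)k}).$$

Thus (I) holds. □

**Corollary 13.** *Let $\{\omega_n\}$ be a fixed point of a primitive substitution $\tau$ on $\{0,1\}$, whose incidence matrix has eigenvalues $\lambda_1>|\lambda_2|$. Put $t_n=t(\omega_n)$, where $t(0)\ne t(1)$ are positive. The schedule is good if $|\lambda_2|<1$ and bad if $|\lambda_2|>1$.*

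*Proof.* Such a fixed point is linearly recurrent [16]. We recall the standard estimate for $\Delta$; see [17].

Let $\bar t$ be the mean of $t$ under the letter frequencies, and extend $\chi=t-\bar t$ additively to words. Since $\chi$ annihilates the Perron eigenvector, $\chi\circ\tau=\lambda_2\chi$. Also $\chi(0)\ne0$.

The word $\tau^j(i)$ has length comparable to $\lambda_1^j$. Every block of length at most $L$ is a concatenation of such words, with boundedly many for each $j\le\log_{\lambda_1}L+K$. If $|\lambda_2|<1$, it follows that $\Delta$ is bounded, and Theorem 6 applies.

If $|\lambda_2|>1$, it follows that $\Delta(L)\le KL^\alpha$, where $\alpha=\log|\lambda_2|/\log\lambda_1\in(0,1)$. The blocks $\tau^j(0)$ give the matching lower bound. Apply Theorem 12. □

*Remark 14.* The Fibonacci and Thue–Morse schedules are good. The schedule generated by $0\mapsto0001$, $1\mapsto0111$, for which $\lambda_2=2$, is bad.

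*Remark 15.* Theorem 9 also covers the choice $t_n=n$ in [4, Remark 8]. Take $L_k=2^k/k$, $M_k=k$, and $\int\psi\ne0$. Then

$$\kappa_JE_J(u)=\tfrac12L_k^2(u^2-u)+O(L_k),$$

so (I) holds with $D_k$ comparable to $2^k/k^2$. Hence, with constant $\beta$ and $r$, the anchor in [4] cannot be removed even for problem (2).

## 6. A Note on Products of Two Firmly Nonexpansive Operators

The same construction shows that the theorems on orthogonal projections in [9, 10] do not extend to linear firmly nonexpansive operators.

**Theorem 16.** *Let $\{\omega_n\}\in\{0,1\}^{\mathbb N}$ satisfy (I). There are linear firmly nonexpansive operators $R_0,R_1$ on $L^2(\mathbb R)$ and a vector $x_1$ such that $x_{n+1}=R_{\omega_n}x_n$ does not converge in norm. This applies to almost every sequence of fair coin tosses, and to a sequence in which both letters occur with bounded gaps.*

*Proof.* Apply Lemma 8 to $\{\omega_n\}$ with $\varepsilon=1/4$. For $i=0,1$, put

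$$G_i=G_{v_0+iv_1},\qquad R_i=(I+\widehat{G_i})^{-1},$$

and take $x_1=X(1)$. Each $R_i$ is the resolvent of a bounded monotone operator, and so it is firmly nonexpansive.

We have $x_n-x_{n+1}=\widehat{G_{\omega_n}}\,x_{n+1}$. By skew-adjointness, $c_n=\|x_n-x_{n+1}\|$ satisfies $c_n^2=\|x_n\|^2-\|x_{n+1}\|^2$. For the piecewise linear interpolation $x(s)$, Lemma 4 gives

$$\Big|\frac d{ds}\langle x(s),X(s)\rangle\Big|\le2c_ng(s)\qquad(n<s<n+1).$$

Therefore $\langle x_n,X(n)\rangle\ge1/2$ for every $n$. Since $X(n)\rightharpoonup0$, the sequence $\{x_n\}$ cannot converge in norm.

The verifications of (I) in Section 5 do not use positivity of the sequence. They apply to coin tosses and to the fixed point of $0\mapsto0001$, $1\mapsto0111$, which has bounded gaps. □
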